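# Incremental SVD Without Error Accumulation Through Deterministic Matrix Sketching and Fast Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The second-order online kernel learner FORKS obtains its feature mapping from a truncated incremental singular value decomposition (SVD). This decomposition is deterministic and its cost is linear in the dimension, but its error can exceed the optimum by any factor. We show that almost the same cost is compatible with near-optimal error.

Our algorithm, DISVD, follows an $n\times n$ matrix through an arbitrary sequence of rank-one updates, including deletions. After each update it holds a matrix of rank at most $k$ in factored form. The nuclear-norm error is at most $1+\epsilon$ times the optimum, plus $\eta$ times the largest nuclear norm attained during the last $4k$ updates. DISVD is deterministic and stores $n^{1+o(1)}k\epsilon^{-6}$ numbers. In exact arithmetic, its worst-case update time is $(nk\log(1/\eta)+k^3)\epsilon^{-8}n^{o(1)}$.

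The main ingredient is a deterministic decoder that recovers every matrix to this accuracy from one fixed linear sketch in time $n^{1+o(1)}k^2\epsilon^{-8}\log(1/\eta)$. To our knowledge, earlier decoders with such a guarantee need at least quadratic time, even for $k=1$. We also show that no linear sketch of size $n^{1+o(1)}$ gives a constant-factor guarantee for all matrices in any other fixed Schatten norm.

## 1 Introduction

Incremental matrix decomposition keeps a low-rank factorization of a changing matrix without storing or refactoring that matrix. The standard method applies each update to the current factors [Brand, 2006] and then truncates to rank $k$. Wen et al. [2025] use this method, under the name TISVD, to maintain the feature mapping of FORKS. They state a cost of $O(nk+k^3)$ per update and require no low-rank assumption. However, the truncation term in their regret bound is proportional to the number of updates, which limits how often the mapping can be refreshed.

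Truncation alone cannot be made accurate. Insert $2e_ie_i^\top$ for $i\le k$, insert $e_{k+1}e_{k+1}^\top$, and then delete the first $k$ terms. The matrix now has rank one, while the truncated factorization is zero.

Small-space methods with guarantees fall into three groups. Frequent Directions is deterministic and fast, but accepts only insertions [Ghashami et al., 2016]. Randomized linear sketches accept all updates [Clarkson and Woodruff, 2009], but their standard guarantees assume that the stream is independent of the random bits. This assumption can fail when a learner's predictions influence its data. Compressed sensing provides one sketch that is valid for all matrices [Recht et al., 2010; Kabanava et al., 2016], but its decoders take at least $n^2$ time.

This leaves two questions. Can a sketch that is valid for all matrices be decoded in time almost linear in $n$? Can a deterministic incremental SVD be near-optimal at roughly the cost of truncation? We answer both affirmatively for the nuclear norm, in exact arithmetic and up to an additive term whose precision $\eta$ costs a factor $\log(1/\eta)$. Our contributions are the following.

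- We give **DISVD**, a deterministic incremental SVD for arbitrary rank-one updates. Its nuclear-norm error is within $1+\epsilon$ of optimal, up to the additive term, however long the stream is. For fixed $\epsilon$ and $\eta=1/\mathrm{poly}(n)$, its time and space match those stated for TISVD up to a factor $n^{o(1)}$ (Theorem 1).
- We give a **multilevel range finder**. It yields stable recovery of every matrix from an explicit sketch in deterministic time $n^{1+o(1)}k^2\epsilon^{-8}\log(1/\eta)$ (Theorem 2). For comparison, the explicit scheme of Forbes and Shpilka [2012] takes $O(kn^2+k^3n)$ time and assumes rank at most $k$ and no noise.
- We show that the nuclear norm is the only Schatten norm in which a linear sketch of size $n^{1+o(1)}$ can have constant relative error on all matrices (Theorem 3).

We then apply DISVD to kernel features under arbitrary insertions and deletions of examples. All results concern the decomposition, and we claim no new regret bound.

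## 2 Notations and Preliminaries

We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of $X$, padded with zeros. The spectral, Frobenius, nuclear and Schatten-$p$ norms are $\|X\|_2$, $\|X\|_F$, $\|X\|_*$ and $\|X\|_{[p]}$. The Ky Fan norm is
$$\|X\|_{(k)}=\sum_{i\le k}\sigma_i(X)=\max\{\|XV\|_*: V\text{ has }k\text{ columns},\ \|V\|_2\le1\}.$$
Let $[X]_k$ be a rank-$k$ truncated SVD of $X$, and let $\tau_k(X)=\|X-[X]_k\|_*$. The symbol $|||\cdot|||$ denotes any unitarily invariant norm with $|||e_1e_1^\top|||=1$.

For a compact SVD $X=U\Sigma V^\top$, put $\operatorname{pol}(X)=UV^\top$, with $\operatorname{pol}(0)=0$. Then $\|\operatorname{pol}(X)\|_2\le1$ and $\langle\operatorname{pol}(X),X\rangle=\|X\|_*$.

We use $[m]=\{1,\dots,m\}$, $\operatorname{avg}$ for a uniform average, and $\log$ for the binary logarithm. Throughout, $n\ge4$, and
$$\Gamma=2^{O((\log n)^{2/3}\log\log n)}=n^{o(1)}$$
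denotes a factor that depends only on $n$ and may change from line to line.

### 2.1 Incremental Matrix Decomposition

The matrix evolves as $M^{(0)}=0$ and $M^{(t)}=M^{(t-1)}+u_tv_t^\top$. The vectors $u_t,v_t\in\mathbb R^n$ are arbitrary and may depend on the entire state of the algorithm. An update of rank $c$ counts as $c$ rounds.

After each round, the algorithm must hold a matrix $\widehat M^{(t)}$ of rank at most $k$. As in Brand [2006], the singular vectors are kept in *factored form*, as a tall orthonormal basis times a small matrix.

We count exact real operations. The SVD of an $a\times b$ matrix is charged the usual $O(ab\min\{a,b\})$.

### 2.2 Matrix Sketching

We replace a random sketch matrix by a fixed family of matrices, all of which are used.

**Frames.** A finite family $S_j\in\mathbb R^{m'\times m}$ is an *$(s,\Lambda)$-frame* if
$$\operatorname{avg}_jS_j^\top S_j=I\qquad\text{and}\qquad\|Y\|_*\le\Lambda\operatorname{avg}_j\|S_jY\|_*$$
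for every $Y$ with $m$ rows and at most $s$ columns. If an $(s,\Lambda)$-frame is followed by an $(s,\Lambda')$-frame, the family of all products is an $(s,\Lambda\Lambda')$-frame.

**Expanders.** A regular undirected multigraph is a *$\lambda$-expander* if, for all vectors $g_j$ attached to its vertices,
$$\operatorname{avg}_i\big\|\operatorname{avg}_{j:j\sim i}g_j-\operatorname{avg}_jg_j\big\|^2\le\lambda^2\operatorname{avg}_j\|g_j\|^2.\tag{1}$$
Edges are ordered pairs counted with multiplicity, and $\operatorname{avg}_{i\sim j}$ averages over all edges.

Given $j_0\ge1$ and $\lambda\in(0,1)$, Cayley graphs of the small-bias sets of Alon et al. [1992] are explicit $\lambda$-expanders on $2^j$ vertices for all $1\le j\le j_0$. They have a common degree $D\le(2j_0/\lambda)^2$. On one vertex we use a single loop.

**Lemma 1.** *Suppose that $\operatorname{avg}_jS_j^\top S_j=I$, that the index set carries a $\lambda$-expander, and that $\|C_j\|_2\le1$ for all $j$. Put $U=\operatorname{avg}_jS_j^\top C_j$. Then, for all $X$ and $Y$:*

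*(a) $\operatorname{avg}_j\|S_jY\|_*\le\|Y\|_*$ and $\|U\|_2\le1$.*

*(b) $\operatorname{avg}_{i\sim j}\|S_iXS_j^\top\|_*\le\|X\|_*$.*

*(c) $\operatorname{avg}_i\|S_iXU-\operatorname{avg}_{j:j\sim i}S_iXS_j^\top C_j\|_*\le\lambda\|X\|_*$.*

*Proof.* By the SVD and the triangle inequality, it suffices to treat $uv^\top$ for unit vectors $u,v$. Note that $\operatorname{avg}_j\|S_ju\|^2=1$. Cauchy–Schwarz gives (b) and the first claim of (a). The second claim of (a) is dual to the first.

For (c), put $g_j=C_j^\top S_jv$, so that $\operatorname{avg}_j\|g_j\|^2\le1$. The left side equals $\operatorname{avg}_i\|S_iu\|\,\|\operatorname{avg}_jg_j-\operatorname{avg}_{j:j\sim i}g_j\|$. It is at most $\lambda$ by Cauchy–Schwarz and (1). ∎

## 3 DISVD: The Proposed Algorithm

### 3.1 Algorithm Overview

DISVD has three stages: sketching, range finding and incremental maintenance. The sketch is linear, so deletions cancel exactly. From the sketch of $X$ we can approximate $XV$ for any thin matrix $V$.

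Such products reveal the dominant range of $X$ only if $V$ already overlaps its dominant row space, and no fixed thin $V$ does so for every $X$. We therefore build a suitable $V$ through a tree of compressions. At the leaves the dimension is small, and we use the whole space. Each parent merges the subspaces of its children, and one approximate multiplication followed by an SVD reduces the dimension again. The root obtains the dominant range of $X$.

### 3.2 Multilevel Matrix Sketching

Each level of the tree uses the following frame, constructed in Appendix B.1.

**Lemma 2 (One level).** *There are an absolute constant $c_0\ge1$ and an integer $d=O((\log\log n)^3)$ with the following property. Let $m\le n$ and $q\ge8$ be powers of two with $m\ge c_0sq^4$. Then there is an $(s,50(1+\ln n))$-frame of $4q2^d$ matrices of size $(8m/q)\times m$. Constructing it takes deterministic time $m2^d\operatorname{polylog}n$, as does evaluating $x\mapsto(S_jx)_j$ or its adjoint.*

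We may assume that $n$ is a power of two. Otherwise the sketch pads with zeros and the decoder removes the padding, which does not increase any of our error bounds. Given a rank $r\le n$ and $\epsilon\in(0,1]$, set
$$H=\lceil(\log n)^{1/3}\rceil,\qquad q=8\cdot2^{\lceil(\log n)^{2/3}\rceil},\qquad L=4q2^d,$$
$$\Lambda=(50(1+\ln n))^H,\qquad\lambda=\frac{\epsilon}{168\Lambda^{H+3}}.$$
Equip each set of words $[L]^\ell$, $0\le\ell\le H$, with the $\lambda$-expander of Section 2.2, taking $j_0=H\log L$. Set
$$w=\lceil r\sqrt D/\lambda\rceil,\qquad s=Lw,\qquad n_\ell=n(8/q)^\ell.$$
Let $h$ be the first $\ell\ge0$ with $n_\ell<c_0sq^4$. Since $n_h\ge1$, we have $h\le H$.

For $1\le\ell\le h$, Lemma 2 gives a frame $S^{(\ell)}_i\in\mathbb R^{n_\ell\times n_{\ell-1}}$, $i\in[L]$. For a word $a=i_1\cdots i_\ell$, define
$$S_a=S^{(\ell)}_{i_\ell}\cdots S^{(1)}_{i_1},\qquad S_\varnothing=I.$$
The products over any run of consecutive levels form an $(s,\Lambda)$-frame.

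**The sketch.** Level $\ell\in\{0,\dots,h\}$ of $\mathcal A(X)$ consists of the $n_h\times n_h$ blocks
$$S_{ai}\,X\,S_{bj}^\top\qquad\text{for all }a\sim b\text{ in }[L]^\ell\text{ and }i\sim j\text{ in }[L]^{h-\ell},\tag{2}$$
where $ai$ denotes concatenation. The blocks of a fixed edge $(a,b)$ form a sketch of $X_{ab}=S_aXS_b^\top$. Since the graphs are undirected, transposing and reindexing the blocks gives $\mathcal A(X^\top)$.

We allow the decoder to receive $\mathcal A(X)+\xi$ for a noise array $\xi$. Let $\|\xi\|_{\mathcal A}$ be the average nuclear norm of the blocks of $\xi$ in one level, maximized over levels. Applying Lemma 1(b) twice gives the normalization $\|\mathcal A(X)\|_{\mathcal A}\le\|X\|_*$.

**Lemma 3 (Approximate products).** *Fix an edge $(a,b)$ of $[L]^\ell$, and let $\zeta_{ab}$ be the average nuclear norm of the noise on its blocks. Given these blocks and a matrix $V$ with at most $s$ columns and $\|V\|_2\le1$, one can compute $Y$ with*
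$$\|Y-X_{ab}V\|_*\le5\Lambda^2\big(\lambda\|X_{ab}\|_*+\zeta_{ab}\big)$$
*in deterministic time $n_\ell s^2\epsilon^{-2}\Gamma$.*

The procedure and its proof are in Appendix B.2.

### 3.3 Matrix Decomposition from the Sketch

The range finder alternates between column and row spaces. Put $X_\ell=X$ for even $\ell$ and $X_\ell=X^\top$ for odd $\ell$.

> **Algorithm 1: MRF (multilevel range finder)**
>
> **Input:** $\mathcal A(X)+\xi$.
>
> For $\ell=h,h-1,\dots,0$:
>
> 1. *Merge.* For each $b\in[L]^\ell$, let $Q_b=I$ if $\ell=h$. Otherwise let $Q_b$ be an orthonormal basis for the columns of all matrices $(S_i^{(\ell+1)})^\top P_{bi}$, $i\in[L]$.
> 2. *Multiply.* For each edge $(a,b)$, obtain an estimate $Y_{ab}$ of $S_aX_\ell S_b^\top Q_b$. Read the stored block if $\ell=h$, and use Lemma 3 otherwise.
> 3. *Prune.* For each $a$, place the matrices $Y_{ab}$, $b\sim a$, side by side to form $Y_a$. Let $P_a$ hold its leading $\min\{w,\operatorname{rank}Y_a\}$ left singular vectors.
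>
> Use Lemma 3 at level $0$ to obtain an estimate $Y$ of $X^\top P_\varnothing$. **Return** $P_\varnothing Y^\top$ as a pair of factors.

For $\ell<h$, the matrix $Q_b$ has at most $Lw=s$ columns, as Lemma 3 requires. Subspaces are attached to vertices and shared by all incident edges. Decoding each edge by its own recursion would cost a factor $D^h$, whereas sharing keeps the dependence on $1/\epsilon$ polynomial.

The error of MRF scales with $\|X\|_*$. To make it scale with the tail, we repeatedly decode the residual.

> **Algorithm 2: Recover**
>
> **Input:** $y=\mathcal A(M)+\xi$ and $\eta\in(0,1/2]$.
>
> Set $M_0=0$. For $i=1,\dots,\lceil\log(1/\eta)\rceil$, set
> $$Z_i=M_{i-1}+\operatorname{MRF}\big(y-\mathcal A(M_{i-1})\big),\qquad M_i=[Z_i]_r.$$
> **Return** the last $Z_i$ as a pair of factors.

### 3.4 Incremental Maintenance

DISVD maintains $\mathcal A(M^{(t)})$ with $r=\min\{5k,n\}$, together with the last $2k$ updates. Decoding is spread over several rounds by *workers*.

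A worker holds a matrix $Z=\Psi G\Psi^\top$, where $\Psi$ has orthonormal columns. To *absorb* $uv^\top$, it extends $\Psi$ by Gram–Schmidt to span $u$ and $v$, pads $G$ with zeros, and adds $(\Psi^\top u)(\Psi^\top v)^\top$ to $G$. Absorbing is exact.

> **Algorithm 3: DISVD**
>
> In every round, add $\mathcal A(u_tv_t^\top)$ to the sketch. At each time $t_0\in\{0,2k,4k,\dots\}$, start a worker with a copy of the sketch. It proceeds as follows.
>
> 1. During the next $k$ rounds, run Recover and write its output as $\Psi G\Psi^\top$.
> 2. During the following $k$ rounds, absorb the updates made since $t_0$, two per round.
> 3. For $t_0+2k\le t<t_0+4k$, keep absorbing new updates and report $\widehat M^{(t)}=\Psi[G]_k\Psi^\top$.
>
> For $t<2k$, an extra worker starts from $Z=0$, absorbs each update, and reports in the same way.

### 3.5 Complexity Analysis of DISVD

The parameter choices give
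$$\lambda^{-1}\le\epsilon^{-1}\Gamma,\qquad D\le\epsilon^{-2}\Gamma,\qquad w,\,s,\,n_h\le r\epsilon^{-2}\Gamma.$$
For $\ell\le\ell'\le h$, they also give
$$L^{\ell'-\ell}n_{\ell'}=(32\cdot2^d)^{\ell'-\ell}n_\ell\le n_\ell\Gamma.\tag{3}$$

**Sketch.** There are at most $(h+1)L^hD^2n_h^2\le nr\epsilon^{-6}\Gamma$ entries. By Lemma 2 and (3), all vectors $S_au$ and $S_av$ with $a\in[L]^h$ can be computed in time $n\Gamma$. Each block of $\mathcal A(uv^\top)$ is an outer product of two of them. An update therefore costs $nr\epsilon^{-6}\Gamma$. The same bound covers the one-time construction of the frames and graphs.

**Decoder.** Level $\ell$ makes at most $L^\ell D$ calls to Lemma 3. It also computes $O(L^\ell)$ SVDs of matrices with $n_\ell$ rows and at most $Ds\Gamma$ columns. Each part costs at most $nr^2\epsilon^{-8}\Gamma$. This bound also covers sketching $M_{i-1}$ and truncating $Z_i$, whose rank is at most $r+w$. Recover thus takes time $nr^2\epsilon^{-8}\Gamma\log(1/\eta)$ and space $nr\epsilon^{-6}\Gamma$.

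**Rounds.** At most three workers are active at once, and each spreads its decoding over $k$ rounds. Each $\Psi$ has at most $2(r+w)+8k\le k\epsilon^{-2}\Gamma$ columns. Absorbing an update costs $nk\epsilon^{-2}\Gamma$, and the SVD of $G$ costs $k^3\epsilon^{-6}\Gamma$. Adding these costs gives the resource bounds below.

## 4 Error Analysis

We make no assumption on the rank, the spectrum or the order of the updates.

**Theorem 1 (Error Bound of DISVD).** *Let $1\le k\le n$, $\epsilon\in(0,1]$ and $\eta\in(0,1/2]$. For every sequence of rank-one updates and every round $t$, DISVD holds a matrix $\widehat M^{(t)}$ of rank at most $k$, in factored form, such that*
$$|||M^{(t)}-\widehat M^{(t)}|||\le|||M^{(t)}-[M^{(t)}]_k|||+\epsilon\,\tau_k(M^{(t)})+\eta R_t$$
*for every normalized unitarily invariant norm. Here $R_t=\max\{\|M^{(t')}\|_*:\max\{0,t-4k\}\le t'\le t\}$. In particular,*
$$\|M^{(t)}-\widehat M^{(t)}\|_*\le(1+\epsilon)\|M^{(t)}-[M^{(t)}]_k\|_*+\eta R_t.$$
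*DISVD is deterministic. In the model of Section 2.1, it stores $nk\epsilon^{-6}\Gamma$ numbers and has worst-case update time $(nk\log(1/\eta)+k^3)\epsilon^{-8}\Gamma$.*

**Theorem 2 (Fast Recovery of All Matrices).** *Let $1\le r\le n$ and $\epsilon\in(0,1]$. The explicit linear sketch $\mathcal A$ has at most $nr\epsilon^{-6}\Gamma$ entries. For every $M$, every $\xi$ and every $\eta\in(0,1/2]$, Recover returns $Z$ with*
$$4\|M-Z\|_{(r)}\le\Delta:=\epsilon\,\tau_r(M)+\eta\|M\|_*+\Gamma\|\xi\|_{\mathcal A}.$$
*Consequently, $|||M-[Z]_r|||\le|||M-[M]_r|||+\Delta$. In the model of Section 2.1, Recover runs in deterministic time $nr^2\epsilon^{-8}\Gamma\log(1/\eta)$.*

*Proof sketch.* Suppose the subspaces at level $\ell+1$ capture the row space of the matrix. Then any large part of the column space missed at level $\ell$ is visible in products with the merged bases $Q_b$. By Lemma 1(c), it is visible on the expander edges alone. Pruning retains everything large on those edges, so little is missed. The error grows by a factor $\Lambda$ per level, which the choice of $\lambda$ absorbs. Residual decoding then contracts the error to the tail. Finally, decoding at rank $5k$ compensates for a delay of $4k$ updates. Complete proofs are in Appendices C.1 and C.2. ∎

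**Remark 1 (Spectral error and deletions).** Running DISVD with accuracy $\epsilon/k$ gives
$$\|M^{(t)}-\widehat M^{(t)}\|_2\le\sigma_{k+1}(M^{(t)})+\frac{\epsilon}{k}\tau_k(M^{(t)})+\eta R_t\tag{4}$$
in time $n\operatorname{poly}(k/\epsilon)\Gamma\log(1/\eta)$ per update. If $M^{(t)}=A^\top A$, then $\tau_k(M^{(t)})=\|A-[A]_k\|_F^2$. Thus (4) is a bound of the Frequent Directions type that survives deleting rows of $A$ in any order.

The next theorem explains why the relative guarantee is stated in the nuclear norm.

**Theorem 3 (Lower Bound for Linear Sketches).** *Let $1\le k\le n$, $1\le p\le\infty$ and $C\ge1$. Let $\mathcal B:\mathbb R^{n\times n}\to\mathbb R^m$ be linear. Suppose that some function of $\mathcal B(M)$ returns $\widehat M$ with $\|M-\widehat M\|_{[p]}\le C\|M-[M]_k\|_{[p]}$ for every $M$. Then*
$$m\ge\max\Big\{nk,\ \frac{n^{\min\{2,\,3-2/p\}}}{(C+1)^2}\Big\}.$$

The proof is in Appendix C.3.

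**Remark 2 (Optimality).** The sketch $\mathcal A$ does not depend on $\eta$. Without noise, any limit point of $[Z]_r$ as $\eta\to0$ has relative nuclear-norm error at most $1+\epsilon$. For fixed $\epsilon$, its size is therefore optimal among linear sketches up to $\Gamma$. For every fixed $p>1$ and $C$, size $n^{1+o(1)}$ is impossible.

## 5 Application to Kernel Feature Mapping

FORKS decomposes a positive semidefinite sketch of the kernel matrix, which changes by three rank-one terms per refresh. Theorem 1 applies to that matrix directly. If its current singular values satisfy $\sigma_i\le ci^{-\beta}$ with $\beta>1$, then (4) bounds the spectral error by
$$\Big(1+\frac{\epsilon}{\beta-1}\Big)ck^{-\beta}+\eta R_t.$$
The number of refreshes does not appear in this bound.

We can also maintain features for a buffer of examples under any replacement policy.

**Corollary 1.** *Let $\kappa$ be a positive semidefinite kernel with $\kappa(x,x)\le1$. Consider $n$ initially empty slots, where each operation fills, empties or overwrites one slot. Let $K$ be the current kernel matrix, with zero rows and columns for empty slots. For $k,\epsilon,\eta$ as in Theorem 1, one can deterministically maintain $F\in\mathbb R^{n\times k}$, in factored form, with*
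$$|||K-FF^\top|||\le|||K-[K]_k|||+\epsilon\,\tau_k(K)+\eta.$$
*An operation takes at most $2n$ kernel evaluations and $(nk\log(n/\eta)+k^3)\epsilon^{-8}\Gamma$ further operations. Besides the examples, $nk\epsilon^{-6}\Gamma$ numbers are stored.*

The proof is in Appendix C.4.

## 6 Conclusion

A deterministic incremental SVD can have near-optimal nuclear-norm error under arbitrary rank-one updates. For fixed accuracy and a polynomially small additive precision, it costs only a subpolynomial factor more than plain truncation. The result is asymptotic: $\Gamma$ is large, we report no experiments, and we do not analyze rounding inside the decoder. It remains open whether $\Gamma$ can be made polylogarithmic and how far the powers of $1/\epsilon$ can be reduced.

## Appendix A: Related Work

**Incremental decomposition.** The problem and the target cost come from Wen et al. [2025]. Woodruff and Zhou [2026a] quote a cost of the same form for maintaining a rank-$k$ approximation. That is the cost of Brand's update, which in general is exact only while the matrix has rank at most $k$. Sliding-window sketches, such as that of Yin et al. [2026], remove rows in their order of arrival. Randomized sketches achieve relative Frobenius error on streams fixed in advance [Clarkson and Woodruff, 2009]. Woodruff and Zhou [2026b] survey attacks and defenses for adaptive streams.

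**Recovery of all matrices.** Random measurements support stable recovery of all matrices by nuclear-norm minimization, with smaller overhead in sketch size than ours [Recht et al., 2010; Kabanava et al., 2016]. Khajehnejad et al. [2011] propose a faster decoder based on subspace expanders, for low-rank positive semidefinite inputs. Our contribution is the decoding time under an error guarantee for every input, and the dynamic algorithm it permits. For sparse vectors, the analogous results are those of Gilbert et al. [2007] and Porat and Strauss [2012]. We borrow from that literature the practice of repeatedly decoding a residual.

**Techniques.** Lemma 2 follows the Hadamard-and-extractor design of Indyk [2007]. Fawzi et al. [2013] connected this design to uncertainty relations. Berta et al. [2014] observed that uncertainty relations combine with extractors in the presence of quantum side information. The robust subspace designs of Apers et al. [2026] are related objects.

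Lemma 1(c) is a block version of the expander sampling used in deterministic matrix completion [Heiman et al., 2014]. The first step of Lemma 3 computes a matrix form of Kashin's representation [Lyubarskii and Vershynin, 2010]. The multiply-and-prune step is modeled on the randomized range finder [Halko et al., 2011]. Theorem 3 adapts an argument of Cohen et al. [2009].

## Appendix B: Omitted Details for Section 3

### B.1 Construction of the Frames

We use the following consequence of Corollary 5.4 of De et al. [2012].

**Fact (Quantum-proof extractors).** *There are an absolute constant $c_1\ge1$ and an integer $d=O((\log\log n)^3)$ with the following property. For powers of two $m,q$ with $c_1q^2\le m\le n$, there is a map $\operatorname{Ext}:[m]\times[2^d]\to[q]$, computable in time $\operatorname{polylog}n$, for which the following holds. Suppose $0\preceq B_i\preceq\Sigma$ for $i\in[m]$, $B=\sum_iB_i$, and $\operatorname{tr}\Sigma\le\operatorname{tr}B/(c_1q^2)$. Put $B_{y,z}=\sum_{i:\operatorname{Ext}(i,y)=z}B_i$. Then*
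$$\operatorname{avg}_y\sum_{z\in[q]}\|B_{y,z}-B/q\|_*\le\tfrac14\operatorname{tr}B.\tag{5}$$

Their corollary gives a quantum-proof strong extractor with error $1/8$, constant entropy loss and seed length $O((\log\log m)^3)$. Our hypothesis says that the state $\sum_ie_ie_i^\top\otimes B_i/\operatorname{tr}B$ has conditional min-entropy at least $2\log q+\log c_1$. Inequality (5) is their Definition 3.2 for this state. Adding unused seed bits lets us take one $d$ for all $m\le n$.

**Proof of Lemma 2.** For each seed $y$, consider the $q$ fibers of $\operatorname{Ext}(\cdot,y)$. At most $q/8$ of them have more than $8m/q$ elements. Split each of these into the fewest pieces of size at most $8m/q$, and add empty sets until there are exactly $2q$ parts.

Let $R_{y,z}$ select the coordinates in part $z$, padded with zero rows to height $8m/q$. Let $W$ be the orthogonal Walsh–Hadamard matrix. The frame is
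$$S_{\alpha,y,z}=\sqrt{2q}\,R_{y,z}W^\alpha,\qquad\alpha\in\{0,1\},\ y\in[2^d],\ z\in[2q].$$
The identity $\operatorname{avg}S^\top S=I$ is immediate. The fast Hadamard transform gives the time bound.

*Step 1: one basis has many light rows.* Let $U$ have $c\le s$ orthonormal columns, and put $\vartheta=3\sqrt{s/m}$. Call a row of $W^\alpha U$ *heavy* if its squared norm exceeds $\vartheta$, and *light* otherwise. For each $\alpha$ there are at most $c/\vartheta$ heavy rows.

Let $\Pi_\alpha$ project onto the span of the corresponding rows of $W^\alpha$. Since the entries of $W$ have magnitude $m^{-1/2}$,
$$\|\Pi_0\Pi_1\|_F\le\frac{c}{\vartheta\sqrt m}\le\frac{\sqrt c}{3}.$$
The decomposition $U=(I-\Pi_0)U+\Pi_0(I-\Pi_1)U+\Pi_0\Pi_1U$ now shows that $\|(I-\Pi_\alpha)U\|_F\ge\sqrt c/3$ for some $\alpha$. Fix this $\alpha$.

Write $x_i^\top$ for row $i$ of $W^\alpha U$. Set $B_i=x_ix_i^\top$ for light rows and $B_i=0$ otherwise. Then
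$$B\preceq I,\qquad\operatorname{tr}B\ge c/9,\qquad B_i\preceq\vartheta I_c.$$
Moreover, $\operatorname{tr}(\vartheta I_c)\le27\sqrt{s/m}\operatorname{tr}B$. With $c_0=(27c_1)^2$, the Fact applies.

*Step 2: the light rows are evenly distributed.* Let $A\succeq0$. Since $\sigma_j(B)\le1$, we have
$$\sqrt{\sigma_j(A)}\ge\min\{\sigma_j(A),1\}\ge\sigma_j(B)-|\sigma_j(A)-\sigma_j(B)|.$$
Mirsky's inequality therefore gives $\operatorname{tr}\sqrt A\ge\operatorname{tr}B-\|A-B\|_*$. For each unsplit fiber $z$, it follows that
$$\|S_{\alpha,y,z}U\|_*\ge\sqrt2\operatorname{tr}\sqrt{qB_{y,z}}\ge\sqrt2\big(\operatorname{tr}B-q\|B_{y,z}-B/q\|_*\big).$$
Each seed has at least $7q/8$ unsplit fibers among its $4q$ pairs $(\alpha,z)$. By (5),
$$\operatorname{avg}\|SU\|_*\ge\frac{\sqrt2}{4}\Big(\frac78-\frac14\Big)\operatorname{tr}B\ge\frac c{50}.$$

*Step 3: general matrices.* Let $Y\ne0$ have at most $s$ columns, and choose $c$ to maximize $c\,\sigma_c(Y)$. Then $\|Y\|_*\le(1+\ln n)\,c\,\sigma_c(Y)$. The top $c$ left singular vectors of $Y$ form a matrix $U=YT$ with $\|T\|_2=1/\sigma_c(Y)$. Hence
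$$\operatorname{avg}\|SY\|_*\ge\sigma_c(Y)\operatorname{avg}\|SU\|_*\ge\frac{\|Y\|_*}{50(1+\ln n)}.\qquad∎$$

### B.2 Approximate Products

We first recall a standard mirror-descent bound [Kakade et al., 2012]. Consider matrices with at most $n$ rows. Put $p=\log n\ge2$ and $\psi=\frac12\|\cdot\|_{[p]}^2$. The smoothness inequality of Ball et al. [1994] gives
$$\psi(\Theta+E)\le\psi(\Theta)+\langle\nabla\psi(\Theta),E\rangle+\tfrac{p-1}{2}\|E\|_{[p]}^2.$$
Given $R>0$ and $N$, let $\theta=R/(2\sqrt{pN})$ and $\Theta_1=0$. Iterate
$$Y_t=\nabla\psi(\Theta_t),\qquad\Theta_{t+1}=\Theta_t-\theta G_t,$$
where $\|G_t\|_2\le1$ and $G_t$ may depend on $Y_t$. Computing $Y_t$ takes one SVD.

Since $\|G_t\|_{[p]}\le2$, every $Y$ with $\|Y\|_*\le R$ satisfies
$$\langle\Theta_{N+1},Y\rangle-\tfrac12R^2\le\psi(\Theta_{N+1})\le-\theta\sum_t\langle G_t,Y_t\rangle+2p\theta^2N.$$
Rearranging gives
$$\operatorname{avg}_t\langle G_t,Y_t-Y\rangle\le2R\sqrt{p/N}.\tag{6}$$

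**Proof of Lemma 3.** Within this proof, write $X$ for $X_{ab}$ and $(S_i)$ for the $(s,\Lambda)$-frame formed by levels $\ell+1,\dots,h$. For each edge $i\sim j$ we are given $\widetilde X_{ij}=S_iXS_j^\top+\xi_{ij}$. Put
$$\mu=\|X\|_*+\zeta_{ab}/\lambda,\qquad N=\lceil16p\Lambda^2/\lambda^2\rceil.$$

*Step 1: represent $V$ with bounded coefficients.* Run the iteration with $R=1$ and
$$C_{j,t}=\operatorname{pol}(S_jY_t),\qquad G_t=\tfrac12\big(\operatorname{avg}_jS_j^\top C_{j,t}-V/\Lambda\big).$$
Lemma 1(a) gives $\|G_t\|_2\le1$. The frame property gives
$$2\langle G_t,Y_t\rangle\ge\operatorname{avg}_j\|S_jY_t\|_*-\|Y_t\|_*/\Lambda\ge0.$$
Thus (6) implies $\|\operatorname{avg}_tG_t\|_2\le2\sqrt{p/N}$. The matrices $C_j=\operatorname{avg}_tC_{j,t}$ therefore satisfy
$$\|C_j\|_2\le1,\qquad\|V-\Lambda\operatorname{avg}_jS_j^\top C_j\|_2\le\Lambda\lambda.\tag{7}$$

*Step 2: estimate the compressed products.* Define
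$$T_i=\Lambda\operatorname{avg}_{j:j\sim i}\widetilde X_{ij}C_j,\qquad f(Y)=\operatorname{avg}_i\|S_iY-T_i\|_*.$$
The value $f(XV)$ has three sources. The error in (7) contributes at most $\Lambda\lambda\|X\|_*$ by Lemma 1(a). Restricting to edges contributes at most the same amount by Lemma 1(c). The noise contributes at most $\Lambda\zeta_{ab}$. Hence $f(XV)\le2\Lambda\lambda\mu$. Also, $f(0)\le\Lambda\mu$ by Lemma 1(b).

*Step 3: solve the regression.* For all $Y,Y'$ of the shape of $XV$, the frame property gives
$$\|Y-Y'\|_*\le\Lambda\big(f(Y)+f(Y')\big).\tag{8}$$
In particular, $f$ has a minimizer of nuclear norm at most $R=2\Lambda f(0)$. If $R=0$, return $Y=0$. Otherwise run the iteration with this $R$ and the subgradients
$$G_t=\operatorname{avg}_iS_i^\top\operatorname{pol}(S_iY_t-T_i),$$
which have spectral norm at most one. Return $Y=\operatorname{avg}_tY_t$.

By convexity and (6), $f(Y)\le\min f+\lambda f(0)\le3\Lambda\lambda\mu$. Then (8) gives $\|Y-XV\|_*\le5\Lambda^2\lambda\mu$.

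*Cost.* By (3), the frame has at most $n_\ell\Gamma$ rows in total. Each of the $2N\le\epsilon^{-2}\Gamma$ iterations therefore costs $n_\ell s^2\Gamma$. Step 2 costs $O(L^{h-\ell}Dn_h^2s)\le n_\ell s^2\epsilon^{-2}\Gamma$. Keeping running averages requires $n_\ell s\Gamma$ working space. ∎

## Appendix C: Omitted Proofs for Sections 4 and 5

### C.1 Accuracy of the Range Finder

**Lemma 4.** *On input $\mathcal A(X)+\xi$, MRF returns $Z$ with $\|X-Z\|_{(r)}\le\epsilon\mu/8$, where $\mu=\|X\|_*+\|\xi\|_{\mathcal A}/\lambda$.*

*Proof.* For $0\le\ell\le h$, define the error at level $\ell$ by
$$\delta_\ell=\sup_{V\in\mathbb R^{n\times r},\ \|V\|_2\le1}\ \operatorname{avg}_{a\in[L]^\ell}\big\|(I-P_aP_a^\top)S_aX_\ell V\big\|_*,$$
and put $\delta_{h+1}=0$. We prove that
$$\delta_\ell\le\Lambda\delta_{\ell+1}+8\Lambda^3\lambda\mu.\tag{9}$$

Fix $\ell$. In Steps 1–3, write $X$ for $X_\ell$, so that $X_{\ell+1}=X^\top$. Put $\mu_{ab}=\|X_{ab}\|_*+\zeta_{ab}/\lambda$. Lemma 1(b) gives $\operatorname{avg}_{a\sim b}\mu_{ab}\le\mu$. By Lemma 3, or directly when $\ell=h$,
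$$\|Y_{ab}-X_{ab}Q_b\|_*\le5\Lambda^2\lambda\mu_{ab}.\tag{10}$$
Since $5\Lambda^2\lambda\le1$, we also have $\|Y_{ab}\|_*\le2\mu_{ab}$.

*Step 1: the merged bases detect every large product.* We claim that every $U\in\mathbb R^{n\times r}$ with $\|U\|_2\le1$ satisfies
$$\|X^\top U\|_*\le\Lambda\Big(\delta_{\ell+1}+\operatorname{avg}_b\|Q_b^\top S_bX^\top U\|_*\Big).\tag{11}$$
For $\ell=h$ this is the frame property, because $r\le s$. For $\ell<h$, the frame property at level $\ell+1$ and the definition of $\delta_{\ell+1}$ give
$$\|X^\top U\|_*\le\Lambda\Big(\delta_{\ell+1}+\operatorname{avg}_{b,i}\|P_{bi}^\top S_i^{(\ell+1)}S_bX^\top U\|_*\Big).$$
By the merge step, $P_{bi}^\top S_i^{(\ell+1)}=P_{bi}^\top S_i^{(\ell+1)}Q_bQ_b^\top$. Substitute this identity, drop the contraction $P_{bi}^\top$, and average over $i$ using Lemma 1(a). This proves (11).

*Step 2: the missed part can be tested on edges.* Fix $V$ as in the definition of $\delta_\ell$, and put
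$$C_a=\operatorname{pol}\big((I-P_aP_a^\top)S_aXV\big),\qquad U=\operatorname{avg}_aS_a^\top C_a.$$
Then $P_a^\top C_a=0$, and $\|U\|_2\le1$ by Lemma 1(a). Moreover,
$$\operatorname{avg}_a\|(I-P_aP_a^\top)S_aXV\|_*=\langle U,XV\rangle\le\|X^\top U\|_*.\tag{12}$$
Apply Lemma 1(c) to $X^\top$, and then use (10):
$$\begin{aligned}\operatorname{avg}_b\|Q_b^\top S_bX^\top U\|_*&\le\lambda\mu+\operatorname{avg}_{a\sim b}\|C_a^\top X_{ab}Q_b\|_*\\&\le(1+5\Lambda^2)\lambda\mu+\operatorname{avg}_{a\sim b}\|C_a^\top Y_{ab}\|_*.\end{aligned}\tag{13}$$

*Step 3: pruning leaves little on the edges.* Let $D'\le D$ be the degree at this level. The matrix $C_a$ has $r$ columns, has spectral norm at most one, and is orthogonal to $P_a$. Hence $\|C_a^\top Y_a\|_F\le\sqrt r\,\sigma_{w+1}(Y_a)$. Also,
$$\sigma_{w+1}(Y_a)\le\frac{\|Y_a\|_*}{w}\le\frac1w\sum_{b:b\sim a}\|Y_{ab}\|_*.$$
By Cauchy–Schwarz and the choice of $w$,
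$$\operatorname{avg}_{b:b\sim a}\|C_a^\top Y_{ab}\|_*\le\sqrt{\frac r{D'}}\,\|C_a^\top Y_a\|_F\le\frac{r\sqrt{D'}}{w}\operatorname{avg}_{b:b\sim a}\|Y_{ab}\|_*\le2\lambda\operatorname{avg}_{b:b\sim a}\mu_{ab}.$$
The right side of (13) is thus at most $8\Lambda^2\lambda\mu$. Together with (11) and (12), this proves (9).

*Step 4: the root.* Since $\Lambda\ge2$, iterating (9) gives $\delta_0\le16\Lambda^{h+3}\lambda\mu$. By definition, $\delta_0=\|(I-P_\varnothing P_\varnothing^\top)X\|_{(r)}$ for the original $X$. The final product adds at most $5\Lambda^2\lambda\mu$. The total error is at most $21\Lambda^{H+3}\lambda\mu=\epsilon\mu/8$. ∎

### C.2 Proofs of Theorems 1 and 2

**Lemma 5 (Truncation).** *For all $M,Z\in\mathbb R^{n\times n}$ and $k\le n$,*
$$|||M-[Z]_k|||\le|||M-[M]_k|||+4\|M-Z\|_{(k)}.$$

*Proof.* Put $\delta=\|M-Z\|_{(k)}$. Let $P$ and $Q$ be the rank-$k$ projections onto the leading left and right singular vectors of $Z$. Then
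$$M-[Z]_k=P(M-Z)+(I-P)(M-Z)Q+(I-P)M(I-Q).$$
Each of the first two terms has nuclear norm at most $\delta$.

The matrix $PMQ+(I-P)M(I-Q)$ is the average of $M$ and $(2P-I)M(2Q-I)$. Its nonzero singular values are those of its two summands. Hence, for every $j\ge1$,
$$\|PMQ\|_*+\|(I-P)M(I-Q)\|_{(j)}\le\|M\|_{(k+j)}.$$
Also, $\|PMQ\|_*\ge\|Z\|_{(k)}-\delta\ge\|M\|_{(k)}-2\delta$. Combining these bounds gives
$$\|M-[Z]_k\|_{(j)}\le\|M-[M]_k\|_{(j)}+4\delta.$$
The right side is the $j$-th Ky Fan norm of $M-[M]_k+4\delta uv^\top$, where $(u,v)$ is a leading singular pair of $M-[M]_k$. Ky Fan's dominance theorem and the triangle inequality finish the proof. ∎

**Proof of Theorem 2.** Put $\zeta=\|\xi\|_{\mathcal A}/\lambda$ and $\mu_i=\|M-M_i\|_*+\zeta$. By linearity, iteration $i$ runs MRF on $\mathcal A(M-M_{i-1})+\xi$. Lemma 4 gives
$$4\|M-Z_i\|_{(r)}\le\tfrac{\epsilon}{2}\mu_{i-1}.$$
Lemma 5 in the nuclear norm then gives $\mu_i\le\tau_r(M)+\zeta+\mu_{i-1}/2$. By induction,
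$$\mu_i\le2(\tau_r(M)+\zeta)+2^{-i}\|M\|_*.$$
In the last iteration we therefore have
$$4\|M-Z\|_{(r)}\le\epsilon\tau_r(M)+\eta\|M\|_*+(\epsilon/\lambda)\|\xi\|_{\mathcal A},$$
and $\epsilon/\lambda=168\Lambda^{H+3}\le\Gamma$. Lemma 5 gives the claim about $[Z]_r$, and Section 3.5 gives the resource bounds. ∎

**Proof of Theorem 1.** Let $Z^{(t)}$ be the matrix held by the reporting worker, so that $\widehat M^{(t)}=[Z^{(t)}]_k$. For $t<2k$ we have $Z^{(t)}=M^{(t)}$.

Otherwise, the worker started at a time $t_0>t-4k$ and obtained a matrix $Z$ from Recover. Since absorbing is exact,
$$M^{(t)}-Z^{(t)}=M^{(t_0)}-Z.$$
The matrix $[M^{(t)}]_k-(M^{(t)}-M^{(t_0)})$ has rank at most $r=\min\{5k,n\}$. Its nuclear-norm distance from $M^{(t_0)}$ is $\tau_k(M^{(t)})$. Hence $\tau_r(M^{(t_0)})\le\tau_k(M^{(t)})$.

Since $k\le r$, Theorem 2 with $\xi=0$ yields
$$4\|M^{(t)}-Z^{(t)}\|_{(k)}\le\epsilon\tau_k(M^{(t)})+\eta R_t.\tag{14}$$
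Lemma 5 gives the error bound, and Section 3.5 gives the resource bounds. ∎

### C.3 Proof of Theorem 3

Matrices supported on the first $k$ columns must be recovered exactly. So $\mathcal B$ is injective on them, and $m\ge nk$.

The decoder returns zero on $\mathcal B(0)$. For every $X\in\ker\mathcal B$ and all $i,j$, it follows that
$$\|X\|_{[p]}\le C\|X-[X]_k\|_{[p]}\le C\|X-e_ie_j^\top\|_{[p]}.$$
The triangle inequality gives $1\le(C+1)\|X-e_ie_j^\top\|_{[p]}$.

Let $\Pi$ be the orthogonal projection onto $(\ker\mathcal B)^\perp$, and take $X=e_ie_j^\top-\Pi(e_ie_j^\top)$. Then
$$\frac1{C+1}\le\|\Pi(e_ie_j^\top)\|_{[p]}\le n^{\max\{0,\,1/p-1/2\}}\|\Pi(e_ie_j^\top)\|_F.$$
Square and sum over $i,j$. Since $\sum_{i,j}\|\Pi(e_ie_j^\top)\|_F^2=\operatorname{rank}\Pi\le m$, the second bound follows. ∎

### C.4 Proof of Corollary 1

Changing slot $i$ adds $e_ig^\top+ge_i^\top$ to $K$, where $g$ is the change in column $i$ with its $i$-th entry halved. Computing $g$ takes at most $2n$ kernel evaluations. Every matrix in the resulting rank-one stream has nuclear norm at most $n+2\sqrt n\le3n$.

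Run DISVD with parameters $4\epsilon/5$ and $\eta/(4n)$. After each operation, let $Z$ be the symmetric part of the reporting worker's matrix, and put $\delta=\|K-Z\|_{(k)}$. Symmetrizing does not increase this error, so (14) gives $5\delta\le\epsilon\tau_k(K)+\eta$.

Choose $[Z]_k$ symmetric, and let $FF^\top$ be its positive part. Both are computed from the small core $G$. Let $\Pi$ project onto the eigenvectors of $[Z]_k$ with negative eigenvalues. Since $K\succeq0$ and $\operatorname{rank}\Pi\le k$,
$$\|FF^\top-[Z]_k\|_*=-\operatorname{tr}(\Pi Z)\le\operatorname{tr}(\Pi(K-Z))\le\delta.$$
Every normalized unitarily invariant norm is at most the nuclear norm. Lemma 5 therefore gives $|||K-FF^\top|||\le|||K-[K]_k|||+5\delta$. ∎

## References

- N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.
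- S. Apers, R. Edenhofer, B. Mathieu-Bloise, and P. Mukhopadhyay. Robust subspace designs and the power of a unique small quantum witness. arXiv:2610.06302, 2026.
- K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.
- M. Berta, O. Fawzi, and S. Wehner. Quantum to classical randomness extractors. *IEEE Trans. Inf. Theory*, 2014.
- M. Brand. Fast low-rank modifications of the thin singular value decomposition. *Linear Algebra Appl.*, 2006.
- K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.
- A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.*, 2009.
- A. De, C. Portmann, T. Vidick, and R. Renner. Trevisan's extractor in the presence of quantum side information. *SIAM J. Comput.*, 2012. arXiv:0912.5514.
- O. Fawzi, P. Hayden, and P. Sen. From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking. *J. ACM*, 2013.
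- M. Forbes and A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. In *STOC*, 2012.
- M. Ghashami, E. Liberty, J. Phillips, and D. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.
- A. Gilbert, M. Strauss, J. Tropp, and R. Vershynin. One sketch for all: Fast algorithms for compressed sensing. In *STOC*, 2007.
- N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- E. Heiman, G. Schechtman, and A. Shraibman. Deterministic algorithms for matrix completion. *Random Structures & Algorithms*, 2014.
- M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege. Stable low-rank matrix recovery via null space properties. *Information and Inference*, 2016.
- S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *J. Mach. Learn. Res.*, 2012.
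- A. Khajehnejad, S. Oymak, and B. Hassibi. Subspace expanders and matrix rank minimization. arXiv:1102.3947, 2011.
- Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.
- P. Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. In *STOC*, 2007.
- E. Porat and M. Strauss. Sublinear time, measurement-optimal, sparse recovery for all. In *SODA*, 2012.
- B. Recht, M. Fazel, and P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.
- D. Wen, X. Zhang, Z. Wei, C. Hou, S. Li, and W. Zhang. Fast second-order online kernel learning through incremental matrix sketching and decomposition. In *IJCAI*, 2025. arXiv:2410.11188.
- D. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026a.
- D. Woodruff and S. Zhou. The adversarial robustness of sketching and streaming algorithms. arXiv:2607.14432, 2026b.
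- H. Yin, D. Wen, J. Li, Z. Wei, X. Zhang, P. Zhao, and Z.-H. Zhou. AeroSketch: Near-optimal time matrix sketch framework for persistent, sliding window, and distributed streams. arXiv:2601.02019, 2026.
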